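# Overfitted Multi-Study Poisson Factor Models: A Sharp Threshold for Recovering the Shared Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Liu and Zhong (2024) for the multi-study overdispersed Poisson factor model assumes that the numbers of shared and study-specific factors are known. Their method selects these numbers from an overfitted model, in which the two kinds of factors are not identifiable. We determine which decomposition a global maximizer chooses. We assume pervasive, linearly independent loadings, a dimension $p\to\infty$, and sample sizes and sequencing depths exceeding a large power of $p$. First, the unpenalized maximum likelihood estimator recovers the true decomposition despite the loss of identifiability. Second, for orthogonal loadings of separated strengths, the mean-field variational estimator has a sharp threshold, beyond which it reports as many shared factors as possible as study-specific. For two balanced studies with identically distributed coordinates, the threshold is $(3+2\sqrt2)p\lambda^2\bar a^2/8$ observations per study, where $\lambda$ is the overdispersion and $\bar a$ is the harmonic mean of the Poisson rate. The estimator succeeds with fewer observations and fails with more.

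*Keywords:* Multi-study; Count data; Variational inference; Number of factors; Overfitting.

## 1 Introduction

A main purpose of analyzing several studies together is to separate the variation they share from the variation specific to each. Multi-study factor analysis does this with one shared loading matrix and one further matrix per study (De Vito et al., 2019, 2021). Liu and Zhong (2024) extended it to overdispersed counts with covariates. For their model, MultiCOAP, they derived convergence rates and asymptotic normality for a mean-field variational estimator when $p^4=o(\min_s n_s)$.

That theory takes the numbers of factors as known. To choose them, MultiCOAP is fitted with generous upper bounds, and the large columns of each loading matrix are counted by a cumulative variance proportion (CUP) criterion. Jiang and Liu (2025) also start from an overfitted variational fit. The natural strengthening of the theory would be to allow such upper bounds. The obstacle is that a shared column can then be moved into a spare column of every study without changing the distribution of the data.

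Chandra et al. (2023) call this ambiguity information switching, and avoid it by restricting the model. Mauri et al. (2025) and Kim and Jung (2026) estimate the shared rank by separate spectral or testing procedures. Overfitted factor models for a single study are treated by Barigozzi and Cho (2020) and Mauri and Dunson (2026), but no allocation between shared and specific factors arises there. Two known phenomena underlie our analysis. Redundant factors produce extreme eigenvalues in likelihood ratio limits (Drton, 2009). Mean-field approximations favor orthogonal loadings and prune weak ones (Turner and Sahani, 2011; Nakajima et al., 2013). To our knowledge, no earlier result determines which of the equivalent multi-study decompositions an overfitted likelihood or variational fit selects.

We answer this question for pervasive, linearly independent loadings, when $p\to\infty$ and both the sample size $n$ and the depth $a$ exceed a large power of $p$.

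1. The exact maximum likelihood estimator selects the true decomposition, without a penalty or an identifiability constraint. This also holds for Gaussian multi-study factor analysis with homoscedastic errors.
2. For orthogonal loadings of separated strengths, the variational estimator has an explicit threshold on the scale $n\asymp pa^2$. On one side it selects the true decomposition. On the other it keeps the fewest shared factors that the upper bounds allow.
3. For the same loadings, it fails throughout the range $n\gg pa^2$. Hence CUP is not consistent in general under $p^4=o(\min_s n_s)$.

The mechanism is that a spare column raises the likelihood by fitting noise. Moving a shared factor to the studies frees one spare column but occupies one in every study, and this loss outweighs the added flexibility. The mean-field approximation lowers the value of spare columns as $n$ grows, until it no longer does.

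Section 2 describes the model and the estimators. Section 3 states the main results, and Section 4 applies them to model selection. Section 5 evaluates the threshold in two examples, and Section 6 discusses limitations. The theorems are proved in Appendices A–E.

## 2 Model and estimation

For study $s\le S$, individual $i\le n_s$ and variable $j\le p$, the model is
$$
x_{sij}\mid y_{si}\sim \mathrm{Pois}(a_se^{y_{sij}}),\qquad y_{si}=\beta z_{si}+Af_{si}+B_sh_{si}+\varepsilon_{si}.
$$
The counts are conditionally independent, the depth $a_s$ is known, and $z_{si}\in\mathbb R^d$ is observed. The vectors $z_{si}$, $f_{si}\sim N(0,I)$, $h_{si}\sim N(0,I)$ and $\varepsilon_{si}\sim N(0,\lambda_sI_p)$ are independent. Write
$$
\theta=(\beta,A,B_s,\lambda_s;\ s\le S),\qquad \Lambda_s=(A,B_s),\qquad \Sigma_s=\Lambda_s\Lambda_s^\top+\lambda_sI .
$$
A subscript $0$ on a parameter marks its data-generating value. The matrices $A_0$ and $B_{s0}$ have $q$ and $q_s$ columns, and $r_s=q+q_s$. We use $\|\cdot\|$ for the Euclidean or Frobenius norm and $|\cdot|$ for the determinant of a matrix.

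### 2.1 Loss of identifiability

The fitted matrices $A$ and $B_s$ have $k\ge q$ and $k_s>q_s$ columns. The parameter set $\Theta$ restricts the entries of $\beta,A,B_s$ to $[-M,M]$ and each $\lambda_s$ to $[1/M,M]$. We impose nothing else. The identifiability condition (A2) of Liu and Zhong requires full column rank, and so would exclude the true distribution from the overfitted model.

For $J\subseteq\{1,\dots,q\}$, let $A_J$ consist of the columns of $A_0$ indexed by $J$. The choice $A=(A_J,0)$, $B_s=(A_{J^c},B_{s0},0)$ reproduces the true distribution. It is available whenever
$$
\#J\ge q_-:=\max\{0,\ \max_s(r_s-k_s)\}.
$$
Note that $q_-<q$. We say that a fit has *type $J$* if
$$
\|AA^\top-A_JA_J^\top\|+\sum_s\|B_sB_s^\top-B_{s0}B_{s0}^\top-A_{J^c}A_{J^c}^\top\|\le1 .
$$
Each true factor will contribute a matrix with norm of order $p$, so this tolerance is negligible.

### 2.2 Estimation

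Consider one observation and drop its indices. MultiCOAP uses the variational family $\prod_jN(y_j;\mu_j,v_j)\,N(f;m_f,S_f)\,N(h;m_h,S_h)$. Up to a constant, its evidence lower bound is
$$
\begin{aligned}
&\sum_j\{x_j\mu_j-ae^{\mu_j+v_j/2}+\tfrac12\ln v_j\}-\tfrac p2\ln\lambda\\
&-\tfrac1{2\lambda}\Big\{\|\mu-\beta z-Am_f-Bm_h\|^2+\sum_jv_j+\operatorname{tr}(AS_fA^\top+BS_hB^\top)\Big\}\\
&-\tfrac12\{\|m_f\|^2+\|m_h\|^2+\operatorname{tr}S_f+\operatorname{tr}S_h-\ln|S_f|-\ln|S_h|\}.
\end{aligned}
$$
As in Westling and McCormick (2019), we profile out the variational parameters. For $\vartheta=(\beta,\Sigma,\lambda)$, put
$$
\begin{aligned}
\Phi(\vartheta;\mu,v)&=-\tfrac12(\mu-\beta z)^\top\Sigma^{-1}(\mu-\beta z)-\tfrac12\ln|\Sigma|-\sum_jv_j/(2\lambda),\\
F^{\rm var}(\vartheta)&=\max_{\mu,v}\Big[\sum_j\{x_j\mu_j-ae^{\mu_j+v_j/2}+\tfrac12\ln v_j\}+\Phi(\vartheta;\mu,v)\Big].
\end{aligned}
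$$
The optimal covariances are $S_f=(I+A^\top A/\lambda)^{-1}$ and $S_h=(I+B^\top B/\lambda)^{-1}$. Maximizing also over $m_f,m_h$ leaves $F^{\rm var}-\Gamma$ plus a constant, where
$$
\Gamma=\frac12\ln\frac{|I+A^\top A/\lambda|\,|I+B^\top B/\lambda|}{|I+\Lambda^\top\Lambda/\lambda|}. \tag{2.1}
$$
The exact log-likelihood is, up to a constant,
$$
F^{\rm ex}(\vartheta)=\ln\int\exp\Big\{\sum_j(x_ju_j-ae^{u_j})+\Phi(\vartheta;u,0)\Big\}\,du .
$$
A *variational estimator* is a global maximizer over $\Theta$ of the sum of $F^{\rm var}-\Gamma$ over all observations. A *maximum likelihood estimator* is defined likewise from $F^{\rm ex}$. All results hold uniformly over the choice of maximizer.

## 3 Asymptotic analysis

Let $n=\sum_sn_s$ and $a=\min_sa_s$. We use the following conditions, in which $c>0$ is a constant.

**(C1)** The integers $S\ge2$, $d$, $k\ge q\ge1$ and $k_s>q_s\ge1$ are fixed. Within each study the $z_{si}$ are i.i.d. from a fixed law, $Ez_{si}z_{si}^\top$ is positive definite, and $Ee^{t\|z_{si}\|}<\infty$ for every $t$.

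**(C2)** The rows of $\beta_0$ and $\Lambda_{s0}$ have norm at most $M/2$, and $\lambda_{s0}\in[2/M,M/2]$. The smallest singular value of $(A_0,B_{10},\dots,B_{S0})$ is at least $c\sqrt p$.

**(C3)** $p\to\infty$, $n_s\asymp n$, $a_s\asymp a$ and $\min(n,a)\ge p^K$, where $K$ is a sufficiently large constant.

**(C4)** For each $s$, the columns of $\Lambda_{s0}$ are orthogonal, and their squared lengths differ pairwise by at least $cp$.

Condition (C2) is a pervasive form of the rank condition of De Vito et al. (2019). Condition (C3) lies within the range $p^4=o(\min_sn_s)$ and imposes no relation between $n$ and $a$. Condition (C4) extends to every study the orthogonality that Liu and Zhong assume for the first. It makes $\Gamma$ vanish at the truth, and we use it only for the variational estimator.

**Theorem 1.** *Under (C1)–(C3), the maximum likelihood estimator satisfies*
$$
\|\hat A\hat A^\top-A_0A_0^\top\|+\sum_s\|\hat B_s\hat B_s^\top-B_{s0}B_{s0}^\top\|=o_P(p).
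$$
*The same holds for the Gaussian maximum likelihood estimator when the $y_{si}$ are observed, with no condition on the depths.*

Thus the sample likelihood singles out one of many exact maximizers of its expectation. It also rules out fits that split a factor's variance between $A$ and the $B_s$.

To describe the variational estimator, define for $1\le s\le S$
$$
D_s=\operatorname{diag}\big(Ee^{-y_{sij}}/a_s\big)_{j\le p},\qquad T_s=\sqrt{\frac{n_s}{p}}\,\frac{D_s}{\lambda_{s0}},\qquad \omega_s=\Big(\frac{n_s/\lambda_{s0}^2}{\sum_{s'}n_{s'}/\lambda_{s'0}^2}\Big)^{1/2},
$$
and let $T_0=\sum_{s\ge1}\omega_sT_s$. The diagonal entries of each $T_s$ are of order $\sqrt{n/p}/a$.

**(C5)** For $0\le s\le S$, the diagonal entries of $T_s$ are bounded, their empirical distribution converges to a law $\nu_s$, and their minimum converges to $m_s=\min\operatorname{supp}\nu_s$.

This condition allows the variables to have different expression levels. Set
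$$
e_s=\Big[\inf_{u>-m_s}\Big\{u+\int\frac{d\nu_s(t)}{u+t}\Big\}\Big]_+,\qquad \Delta=\sum_{s=1}^Se_s^2-e_0^2-2(S-1). \tag{3.1}
$$
If $\nu_s$ is a point mass at $t_s$, then $e_s=(2-t_s)_+$.

**Theorem 2.** *Under (C1)–(C5), with probability tending to one, the variational estimator has some type $J$, and*
$$
\#J=q\quad\text{if }\Delta>0,\qquad\qquad \#J=q_-\quad\text{if }\Delta<0 .
$$

The proof explains the terms of $\Delta$. A column that carries a true factor gains about $p/2$ by adapting to noise. A spare column gains about $pe_s^2/4$ if it belongs to $B_s$, and $pe_0^2/4$ if it belongs to $A$. Keeping one more factor shared is therefore worth about $p\Delta/4$. If $n=o(pa^2)$, then every $e_s$ equals $2$ and $\Delta=2(S-1)>0$. The next theorem treats the opposite range.

**Theorem 3.** *Suppose that (C1)–(C4) hold and $n/(pa^2)\to\infty$. With probability tending to one, the variational estimator has a type $J$ with $\#J=q_-$, and*
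$$
\operatorname{rank}\hat A=q_-,\qquad \operatorname{rank}\hat B_s=r_s-q_-\quad(s\le S).
$$
*In particular, if $k_s\ge q+q_s$ for all $s$, then $\hat A=0$ exactly.*

There is no upper bound on $n$ here. The covariance of each study is still estimated consistently, by Lemma 2 below. Only its division into shared and specific parts is wrong.

## 4 Model selection

With columns rotated to be orthogonal and ordered by length, CUP takes $\hat q$ to be the smallest number of leading eigenvalues of $\hat A^\top\hat A$ whose share of the trace exceeds $\tau\in(0,1)$. It defines $\hat q_s$ from $\hat B_s$ in the same way. The rule can omit a factor whose share is below $1-\tau$ even at the true parameter. We exclude this by assuming
$$
\lambda_{\min}(\Lambda_{s0}^\top\Lambda_{s0})\ge(1-\tau+c)\operatorname{tr}(\Lambda_{s0}^\top\Lambda_{s0}),\qquad s\le S. \tag{4.1}
$$

**Corollary 1.** *Assume (C1)–(C3) and (4.1). Each statement holds with probability tending to one.*

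*(i) CUP applied to the maximum likelihood estimator returns $(q,q_1,\dots,q_S)$.*

*(ii) Under (C4) and (C5) with $\Delta>0$, so does CUP applied to the variational estimator.*

*(iii) Assume (C4), and either (C5) with $\Delta<0$ or $n/(pa^2)\to\infty$. Then CUP applied to the variational estimator returns $\hat q_s=q_s+q-q_->q_s$ for every $s$. If $q_-\ge1$, it returns $\hat q=q_-$.*

*Proof.* By (4.1) and interlacing, every nonzero eigenvalue of the Gram matrix of a set of columns of $\Lambda_{s0}$ has a share of at least $1-\tau+c$. Theorems 1–3 identify the fitted eigenvalues up to $o_P(p)$. ∎

Part (iii) also gives inconsistency when the dimension and depth are held fixed. For each $p$, fix a parameter satisfying (C1), (C2), (C4) and (4.1), and a common depth $a\ge p^K$. With equal study sizes,
$$
\lim_{p\to\infty}\ \limsup_{n\to\infty}\ P(\text{variational CUP returns }(q,q_1,\dots,q_S))=0 .
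$$
Otherwise a sufficiently fast sequence $n(p)$ would contradict (iii).

## 5 Examples

**Example 1.** Let $p$ be a power of two, $z_{si}=1$, $\beta_0=0$ and $\lambda_{s0}=\lambda$, with equal sample sizes and depths. Assign distinct columns of a Hadamard matrix to all the true factors. Scale them by positive constants that are distinct within a study, using the same list in every study. For large $M$, (C2) and (C4) hold, and all $y_{sij}$ have the same law $N(0,\sigma^2)$. The harmonic mean of the Poisson rate is $\bar a=ae^{-\sigma^2/2}$.

Suppose that (C3) holds and $n_s/(p\lambda^2\bar a^2)\to t^2$ with $t\ge0$. Then
$$
\Delta=S(2-t)_+^2-(2-\sqrt S\,t)_+^2-2(S-1).
$$
For $t\le2/\sqrt S$ this equals $2(S-1)-4t(S-\sqrt S)$. It continues to decrease until $t=2$ and is constant thereafter. Its only zero is
$$
t_S=\begin{cases}(1+\sqrt S)/(2\sqrt S),&2\le S\le9,\\[2pt] 2-\sqrt{2-2/S},&S\ge9 .\end{cases}
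$$
The variational estimator recovers the decomposition if $t<t_S$ and fails if $t>t_S$. For two studies, $t_2^2=(3+2\sqrt2)/8\approx0.729$.

For instance, take the factor counts used in Example 5 of Liu and Zhong: $(q,q_s)=(3,2)$, $(k,k_s)=(6,4)$ and $\tau=0.95$. If the scaling constants are close to one another, (4.1) holds. As $t$ crosses $t_S$, the limit of $(\hat q,\hat q_s)$ jumps from $(3,2)$ to $(1,4)$.

**Example 2.** Unbalanced designs can have several transitions. Modify Example 1 by taking $S=2$, $n_2=15n_1$ and $a_2=16\sqrt{15}\,a_1$. If $\nu_1$ is a point mass at $t$, then $\nu_2$ and $\nu_0$ are point masses at $t/16$ and $(1/4+\sqrt{15}/64)t$. Formula (3.1) gives:

| $t$ | 0 | 2 | 8 | 32 |
|---|---|---|---|---|
| $\Delta$ | $2$ | $\approx-0.39$ | $0.25$ | $-2$ |
| Shared factors retained | $q$ | $q_-$ | $q$ | $q_-$ |

As the sample size grows, the estimator succeeds, fails, succeeds again and fails again.

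## 6 Discussion

Under our conditions, knowledge of the numbers of factors can be dropped for the exact likelihood. For the mean-field criterion it can be dropped when $\Delta>0$, and cannot when $\Delta<0$ or $n\gg pa^2$. Theorem 1 shows that this failure is caused by the approximation, since the data contain the necessary information.

We have not optimized $K$, and (C3) requires depths far above those of single-cell experiments. The simulations of Liu and Zhong lie outside this regime, and their theorems for known factor numbers are not contradicted. Our results concern global maximizers with unrestricted $\beta$. Their algorithm uses an additional Laplace step and need not return such a maximizer. The boundary $\Delta=0$, heteroscedastic errors, and the regime $n\asymp p$ at bounded depth are not treated here.

## Appendix A. The two criteria at large depth

Throughout, $c$ and $C$ are positive constants that do not depend on $K$. We write $\tilde O(u)$ for $O_P(p^Cu)$. Only finitely many such exponents occur. We choose $K$ so that every term $\tilde O\{\min(n,a)^{-1/10}\}$ below is negligible compared with every power $p^{-C}$ that occurs.

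Fix a study and drop its index. Regard $\vartheta=(\beta,\Sigma,\lambda)$ as a free variable in the convex set
$$
\mathcal D=\{\|\beta\|_{\max}\le M,\ \ M^{-1}I\preceq\Sigma\preceq CpI,\ \ M^{-1}\le\lambda\le M\}.
$$
Let $\Omega=\Sigma^{-1}$, and let $F^\circ(\vartheta)=\Phi(\vartheta;y,0)$ be the Gaussian log-likelihood.

**Lemma 1.** *For $F\in\{F^{\rm ex},F^{\rm var}\}$ and $l=1,2$,*
$$
E\sup_{\mathcal D}\|\nabla^l(F-F^\circ)\|^2\le p^C/a. \tag{A.1}
$$
*Moreover, $E\nabla F^{\rm ex}(\vartheta_0)=0$, and*
$$
E\nabla F^{\rm var}(\vartheta_0)=\Big(0,\ -\tfrac12\Omega_0D\Omega_0,\ \frac{\operatorname{tr}D}{2\lambda_0^2}\Big)+O(p^Ca^{-3/2}). \tag{A.2}
$$

*Proof.* Write $\mathcal R(u)$ for a term whose supremum over $\mathcal D$ has $L^m$ norm at most $C_mp^Cu$ for every $m$. Put $\rho_j=e^{-y_j}/a$ and $\xi_j=x_j\rho_j-1$. Then $\rho_j=\mathcal R(a^{-1})$ and $\xi_j=\mathcal R(a^{-1/2})$. By Markov's inequality, the event
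$$
\mathcal G=\{\max_j\rho_j\le a^{-3/4},\ \max_j|\xi_j|\le\tfrac12,\ \|y\|_\infty+\|z\|\le a^{1/10}\}
$$
fails with probability $O(a^{-m})$ for every $m$.

The variational optimum satisfies
$$
x-w=\Omega(\mu-\beta z),\qquad v_j^{-1}=w_j+\lambda^{-1},\qquad w_j:=ae^{\mu_j+v_j/2}. \tag{A.3}
$$
Thus $v_j\le M$. On this range the variational objective is strongly concave with modulus $c/p$, as is the exact log-posterior. Consequently $\mu$, the $\vartheta$-derivatives of $(\mu,v)$ and the first four posterior moments are $\mathcal R(a^C)$. By Hölder's inequality, $\mathcal G^c$ contributes $\mathcal R(a^{-2})$ to every expression below. We may therefore work on $\mathcal G$, where $x_j\ge a^{3/4}/2$. Let $\ell_j=\ln(x_j/a)=y_j+\ln(1+\xi_j)$.

*Exact likelihood.* Consider the product law under which $ae^{u_j}\sim\mathrm{Gamma}(x_j,1)$. Under it, the variables $\sqrt{x_j}(u_j-\ell_j)$ are uniformly subexponential. The posterior is this law reweighted by $\exp\{\Phi(\vartheta;u,0)-\Phi(\vartheta;\ell,0)\}$.

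By concavity, the weight is at most $e^{b^\top(u-\ell)}$ with $\|b\|_1\le p^Ca^{1/10}$, so its second moment is bounded. Its mean is at least $1/2$ by Jensen's inequality. By Cauchy–Schwarz, the posterior $L^4$ norm of $u-y$ is $\mathcal R(a^{-1/2})$.

Now $\nabla F^{\rm ex}$ is the posterior mean of $\nabla\Phi$, and $\nabla^2F^{\rm ex}$ is the posterior mean of $\nabla^2\Phi$ plus the posterior covariance of $\nabla\Phi$. These derivatives of $\Phi$ are quadratic in $u$, which gives (A.1). The exact score has mean zero.

*Variational criterion.* Let $\zeta=\mu+v/2-\ell$. Equation (A.3) becomes
$$
\big(x_j(e^{\zeta_j}-1)\big)_j+\Omega\zeta=b',\qquad b'=-\Omega(\ell-v/2-\beta z).
$$
Take the inner product with $\zeta$ and use $t(e^t-1)\ge\frac12\min(t^2,|t|)$. This gives $\min(\|\zeta\|_\infty,1)\le2\|b'\|_1/\min_jx_j<1$, so $\zeta=\mathcal R(a^{-1})$. Substituting in (A.3),
$$
v_j=\rho_j+\mathcal R(a^{-3/2}),\qquad
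\mu_j-y_j=\xi_j-\tfrac12\xi_j^2-\tfrac12\rho_j-\rho_j\{\Omega(y-\beta z)\}_j+\mathcal R(a^{-3/2}). \tag{A.4}
$$
Since $v_j^{-2}\ge w_j$, the negative Hessian in $(\mu,v)$ is at least $c\min_jw_j\,I$. Implicit differentiation gives $\nabla_\vartheta(\mu,v)=\mathcal R(a^{-1})$. The envelope formula $\nabla F^{\rm var}=\nabla_\vartheta\Phi(\vartheta;\mu,v)$ now yields (A.1).

Finally take $\vartheta=\vartheta_0$ and $\bar y=y-\beta_0z$. Given $(y,z)$, the $\xi_j$ are independent with mean zero and variance $\rho_j$. Up to $\mathcal R(a^{-3/2})$, the vector $\mu-y$ therefore has conditional second moment $\operatorname{diag}(\rho_j)$ and conditional mean $(-\rho_j\{1+(\Omega_0\bar y)_j\})_j$. Gaussian integration by parts gives, for a polynomial $g$,
$$
E[\rho_j\{1+(\Omega_0\bar y)_j\}g(\bar y)\mid z]=E[\rho_j\,\partial_jg(\bar y)\mid z].
$$
Up to $O(p^Ca^{-3/2})$, it follows that $E(\mu-y)z^\top=0$ and $E(\mu-y)\bar y^\top=-D$. To the same order,
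$$
E(\mu-\beta_0z)(\mu-\beta_0z)^\top=\Sigma_0-2D+D,\qquad E\sum_jv_j=\operatorname{tr}D .
$$
Inserting these in the envelope formula proves (A.2). ∎

## Appendix B. Local expansion

We treat both criteria as $L(\theta)=\sum_sn_s\{\bar F_s(\beta,\Sigma_s,\lambda_s)-\Gamma_s\}$, where $\bar F_s$ is the average over study $s$.

- For the variational criterion, assume (C4) and set $\delta=n^{-1/2}+a^{-1}$.
- For the exact likelihood, set $\Gamma_s=0$, $D_s=T_s=0$ and $\delta=n^{-1/2}$. Gaussian data are included by taking $F=F^\circ$ and $a=\infty$.

Let $\eta=n^{-1/4}+a^{-1/2}$ and $\bar t=1+\max_s\|T_s\|_{\rm op}$. Then $\delta^{1/2}\le\eta$ and $n\delta^2=O(p\bar t^2)$. Write $H_s=\Sigma_s-\Sigma_{s0}$, $l_s=\lambda_s-\lambda_{s0}$ and $\Omega_s=\Sigma_{s0}^{-1}$. Since $\lambda_s$ is the smallest eigenvalue of $\Sigma_s$, we have $|l_s|\le\|H_s\|$. Call $\theta$ *local* if $\|\beta-\beta_0\|+\sum_s\|H_s\|=\tilde O(\delta)$.

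A Schur complement in (2.1) gives
$$
\Gamma_s=-\tfrac12\ln|I-\mathcal N_s^\top\mathcal N_s|,\qquad \mathcal N_s=(\lambda_sI+A^\top A)^{-1/2}A^\top B_s(\lambda_sI+B_s^\top B_s)^{-1/2}. \tag{B.1}
$$
Hence $\Gamma_s\ge c\|A^\top B_s\|^2/p^2$, and $\Gamma_s\le C\|A^\top B_s\|^2$ when $A^\top B_s$ is small.

Let $\hat\Sigma_s$ be the sample second moment of the $y_{si}-\beta_0z_{si}$, and put
$$
G_s=\sqrt{n_s/p}\,(\Omega_s^{1/2}\hat\Sigma_s\Omega_s^{1/2}-I).
$$
When $n_s/p^3\to\infty$, the total variation distance between $G_s$ and a GOE matrix tends to zero (Bubeck et al., 2016, Theorem 4). Here GOE means symmetric with independent centered normal entries, of variance $1/p$ above the diagonal and $2/p$ on it. By coupling, we treat $G_1,\dots,G_S$ as independent GOE matrices. Then $G_0=\sum_s\omega_sG_s$ is also GOE.

Let $\Pi_s$ project onto the orthogonal complement of the columns of $\Lambda_{s0}$, and $\Pi$ onto that of all true loadings. Set
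$$
E_s=\Lambda_{s0}(\Lambda_{s0}^\top\Lambda_{s0})^{-1/2},\qquad N_s=\Pi_s\Lambda_s,\qquad \tilde O_s=(\Lambda_{s0}^\top\Lambda_{s0})^{-1}\Lambda_{s0}^\top\Lambda_s .
$$
For local $\theta$, the blocks of $H_s$ show that $\tilde O_s\tilde O_s^\top-I$, $N_s\tilde O_s^\top$ and $N_sN_s^\top$ are $\tilde O(\delta)$. The matrix $O_s=(\tilde O_s\tilde O_s^\top)^{-1/2}\tilde O_s$ has orthonormal rows. Define
$$
U_s=\kappa_sN_sO_s^\top,\quad R_s=\kappa_s'N_s(I-O_s^\top O_s),\qquad \kappa_s=\Big(\frac{n_s}{p\lambda_{s0}}\Big)^{1/2},\quad \kappa'_s=\Big(\frac{n_s}{p\lambda_{s0}^2}\Big)^{1/4}.
$$
Thus $U_s$ records the perturbation of the true factors, and $R_s$ records the spurious ones. Finally, put $X_s=\sqrt{n_s}\,\Omega_s^{1/2}H_s\Omega_s^{1/2}$, $\tilde l_s=\sqrt{n_s}\,l_s/\lambda_{s0}$, $\chi_s^2=\tilde l_s^2+\|E_s^\top X_sE_s\|^2/p$, and
$$
\Psi_s=\langle G_sE_s,U_s\rangle-\tfrac12\|U_s\|^2+\tfrac12\langle G_s-T_s,R_sR_s^\top\rangle-\tfrac14\|R_sR_s^\top\|^2 .
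$$

**Lemma 2.** *(a) Every maximizer is local. In the variational case it also satisfies $A^\top B_s=\tilde O(\delta)$.*

*(b) For local $\theta$,*
$$
\nabla_\Sigma\bar F_s=\tfrac12\Omega_s(\hat\Sigma_s-\Sigma_{s0}-D_s-H_s)\Omega_s+\tilde O(\delta\eta). \tag{B.2}
$$
*There is also a function $L_0$ of $\beta$ and the data such that, for local $\theta$,*
$$
\frac{L(\theta)-L_0(\beta)}p=\sum_s\Big\{\Psi_s-\frac{\chi_s^2}4-\frac{n_s\Gamma_s}p+o_P\big(\bar t^2+\|U_s\|^2+\|R_sR_s^\top\|^2+\chi_s^2\big)\Big\}. \tag{B.3}
$$

*(c) At every maximizer, $\|U_s\|+\|R_sR_s^\top\|+\chi_s=O_P(\bar t)$.*

*Proof.* By Lemma 1 and Chebyshev's inequality, $\bar F_s-EF_s^\circ$ has gradient $\tilde O(\delta)$ at the truth and Hessian $\tilde O(\eta)$ uniformly on $\mathcal D$. Let $u=\|\beta-\beta_0\|+\sum_s\|H_s\|$. The Gaussian Kullback–Leibler divergences sum to at least $p^{-C}u^2$. Comparing a maximizer with the truth, padded with zero columns, gives
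$$
0\le-p^{-C}u^2+\tilde O(\delta)u+\tilde O(\eta)u^2-\sum_s(n_s/n)\Gamma_s .
$$
With (B.1), this proves (a).

At the truth, $\nabla(\bar F_s-\bar F_s^\circ)$ differs from its mean by $\tilde O(a^{-1/2}n^{-1/2})$, and Lemma 1 gives that mean. The Hessian of $EF_s^\circ$ at the truth has no $\beta$–$\Sigma$ cross term and no $\lambda$ term. Taylor expansion yields (B.2). It also shows that $L+\sum_sn_s\Gamma_s$ equals, up to $\tilde O(n\delta^2\eta)=o_P(p\bar t^2)$, a function $L_0(\beta)$ plus
$$
\sum_s\Big\{\frac{\sqrt p}2\langle G_s-\lambda_{s0}\Omega_s^{1/2}T_s\Omega_s^{1/2},X_s\rangle-\frac14\|X_s\|^2+\frac{\sqrt p}2\tilde l_s\operatorname{tr}T_s\Big\}. \tag{B.4}
$$
Up to $\tilde O(\sqrt n\,\delta^2)$,
$$
\Pi_sX_sE_s=\sqrt p\,U_s\{I+O(1/p)\},\qquad \Pi_sX_s\Pi_s=\sqrt p\,R_sR_s^\top+\tilde l_s\Pi_s .
$$
Expand (B.4) in these blocks and $E_s^\top X_sE_s$. Since $\|\Omega_s^{1/2}E_s\|$ and $\|E_s^\top G_sE_s\|$ are $O_P(p^{-1/2})$, the linear terms involving them fall in the remainder of (B.3). So does the term linear in $\tilde l_s$, whose coefficient is
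$$
\tfrac12\sqrt p\,\big[\operatorname{tr}(\Pi_sG_s)+\operatorname{tr}\{(I-\Pi_s)T_s\}-\operatorname{tr}R_sR_s^\top\big]=O_P\{\sqrt p\,(\bar t+\|R_sR_s^\top\|)\}.
$$
The remaining terms give $p(\Psi_s-\chi_s^2/4)$ within the stated error, which proves (B.3).

For (c), compare a maximizer with the point having the same $\beta$ and the true remaining parameters. The linear terms in $\Psi_s$ are $O_P(\bar t)(\|U_s\|+\|R_sR_s^\top\|)$, because the ranks are bounded. The negative quadratic terms in (B.3) then give the bound. ∎

We use two facts on Gaussian processes (Adler and Taylor, 2007, Chapter 2). The Sudakov–Fernique inequality says that, of two processes with equal means, the one with larger increment variances has the larger expected supremum. Gaussian concentration says that a supremum differs from its mean by $O_P(\sigma)$, where $\sigma^2$ is the maximal variance.

**Lemma 3.** *Under (C5), for $0\le s\le S$ and fixed $m$, the positive part of the $m$th largest eigenvalue of $G_s-T_s$ converges in probability to $e_s$.*

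*Proof.* The spectral distribution converges to the free convolution of the semicircle law with the reflection of $\nu_s$ (Pastur, 1972). The right endpoint of its support is the infimum in (3.1) (Biane, 1997; Capitaine et al., 2011, Section 2.2). This gives the lower bound.

For the upper bound, apply Sudakov–Fernique on the unit sphere to $w^\top(G_s-T_s)w$ and $2g^\top w/\sqrt p-w^\top T_sw$, with $g$ standard normal. For $u>-m_s$ and large $p$, completing the square gives
$$
E\lambda_{\max}(G_s-T_s)\le u+p^{-1}\operatorname{tr}(uI+T_s)^{-1}.
$$
Concentration finishes the proof. ∎

For $q_-\le j\le q$, define
$$
\mathcal V(j)=\frac12\Big\{j+\sum_s(r_s-j)\Big\}+\frac14\Big\{(k-j)e_0^2+\sum_s(k_s-r_s+j)e_s^2\Big\}.
$$
This function is affine, with slope $\Delta/4$.

**Lemma 4.** *Under (C5), every variational maximizer satisfies $\sum_s\Psi_s\ge\max_j\mathcal V(j)-o_P(1)$. Every likelihood maximizer satisfies $\sum_s\Psi_s\ge\mathcal V(q)-o_P(1)$, with all $e_s=2$.*

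*Proof.* Keep the maximizer's $\beta$, set $\lambda_s=\lambda_{s0}$, and start from $A=(A_J,0)$, $B_s=(A_{J^c},B_{s0},0)$. We add to each column a vector in the range of $\Pi$, so that $\chi_s=0$.

For a true column, let $g_s\sim N(0,\Pi/p)$ be the corresponding column of $\Pi G_sE_s$. If the true column lies in $B_s$, add $g_s/\kappa_s$. If it lies in $A$, add $\sum_s\kappa_sg_s/\sum_s\kappa_s^2$. Its contribution to $\sum_s\Psi_s$ is, respectively,
$$
\tfrac12\|g_s\|^2\qquad\text{or}\qquad\frac{\|\sum_s\kappa_sg_s\|^2}{2\sum_s\kappa_s^2}. \tag{B.5}
$$
Both converge to $1/2$.

Give a spare column the index $s$ if it lies in $B_s$, and the index $0$ if it lies in $A$. Leave it zero if $e_s=0$. For the others, Lemma 3 and the Courant–Fischer theorem provide mutually orthogonal unit vectors $w$ in the range of $\Pi$ with $w^\top(G_s-T_s)w\ge e_s-o_P(1)$. Scale a specific column so that it appears in $R_s$ as $\sqrt{e_s}\,w$. Scale a shared column so that it appears in each $R_s$ as $\sqrt{\omega_se_0}\,w$, which is possible because $\kappa_s'^2$ is proportional to $\omega_s$. A column of index $s$ contributes at least $e_s^2/4-o_P(1)$.

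The resulting point is local and lies in $\Theta$. Under (C4) it has $A^\top B_s=\tilde O(n^{-3/4})$, so $n_s\Gamma_s=o_P(1)$. Compare it with the maximizer using Lemma 2. ∎

## Appendix C. Proof of Theorem 1

Let $k_+=k+\sum_sk_s$ and $q_+=q+\sum_sq_s$. By Lemma 4, a maximizer satisfies
$$
\sum_s\Psi_s\ge k_+-q_+/2-o_P(1). \tag{C.1}
$$
We show that this value requires the true decomposition.

**Step 1: a uniform upper bound.** Set $Y=(U_1,R_1,\dots,U_S,R_S)$ and $Q=Y^\top\Pi Y$. Define the block-diagonal matrices
$$
\Xi_1=\operatorname{diag}(I,0,\dots,I,0),\qquad \Xi_2=\operatorname{diag}(0,R_1^\top R_1,\dots,0,R_S^\top R_S),
$$
and let $P_i=Q^{1/2}\Xi_iQ^{1/2}$. We claim that
$$
\mathcal H(Y):=\sum_s\{\langle G_sE_s,U_s\rangle+\tfrac12\langle G_s,R_sR_s^\top\rangle\}\le\operatorname{tr}(P_1+P_2)^{1/2}+o_P(1), \tag{C.2}
$$
uniformly over bounded $Y$ with the columns of $U_s,R_s$ in the range of $\Pi_s$. The proof is a matrix form of the usual comparison bound for the GOE norm (Davidson and Szarek, 2001).

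Fix $Q$ and $(I-\Pi)Y$, and hence $\Xi_2$. Write $\Pi Y=VQ^{1/2}$, where $V$ has orthonormal columns in the range of $\Pi$. If $R^\top R=R'^\top R'=\bar Q$, then
$$
\tfrac12\|RR^\top-R'R'^\top\|^2=\|\bar Q\|^2-\|R^\top R'\|^2\le2\langle\bar Q,\bar Q-R^\top R'\rangle=\|(R-R')\bar Q^{1/2}\|^2 .
$$
The blocks $\Pi_sG_sE_s$ and $\Pi_sG_s\Pi_s$ are independent, so
$$
\operatorname{var}\{\mathcal H(Y)-\mathcal H(Y')\}\le p^{-1}\|(Y-Y')(\Xi_1+\Xi_2)^{1/2}\|^2 .
$$
Let $Z$ be a standard Gaussian matrix of the same size as $Y$, and let $\|\cdot\|_*$ be the nuclear norm. The Sudakov–Fernique and Jensen inequalities give
$$
E\sup_V\mathcal H\le p^{-1/2}E\|Z(\Xi_1+\Xi_2)^{1/2}Q^{1/2}\|_*\le\operatorname{tr}(P_1+P_2)^{1/2}.
$$
The process has variance $O(1/p)$, so its supremum concentrates. The pair $(Q^{1/2},(I-\Pi)Y)$ ranges over a bounded set of fixed dimension, and $\mathcal H$ is $O_P(1)$-Lipschitz on bounded sets. A finite net therefore proves (C.2).

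By Lemma 2(c), $\|Y\|=O_P(1)$ at a maximizer. Also $\operatorname{tr}P_1\le\sum_s\|U_s\|^2$ and $\operatorname{tr}P_2\le\sum_s\|R_sR_s^\top\|^2$. Hence
$$
\sum_s\Psi_s\le\varphi+o_P(1),\qquad \varphi:=\operatorname{tr}(P_1+P_2)^{1/2}-\tfrac12\operatorname{tr}P_1-\tfrac14\operatorname{tr}P_2. \tag{C.3}
$$
For $P\succeq0$ and $N\succ0$, we have $2\operatorname{tr}P^{1/2}\le\operatorname{tr}(PN^{-1})+\operatorname{tr}N$. Apply this on the range of $Q$, with $P=P_1+P_2$ and $N$ equal to the identity plus the projector onto the range of $P_2$. Then $\operatorname{tr}(PN^{-1})\le\operatorname{tr}P_1+\frac12\operatorname{tr}P_2$, so
$$
\varphi\le\tfrac12(\operatorname{rank}Q+\operatorname{rank}P_2). \tag{C.4}
$$

**Step 2: counting dimensions.** For every $s$, we have $\Lambda_s=\Lambda_{s0}O_s+\tilde O(\delta^{1/2})$. The first $k$ columns of $\Lambda_s$ do not depend on $s$. By (C2) and $S\ge2$, there is therefore a bounded $q\times k$ matrix $W$ such that
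$$
A=A_0W+\tilde O(\delta^{1/2}),\qquad O_s=\begin{pmatrix}W&*\\0&*\end{pmatrix}+\tilde O(\delta^{1/2}).
$$
Since $\Lambda_s\Lambda_s^\top=\Lambda_{s0}\Lambda_{s0}^\top+o_P(1)$, it suffices to prove $WW^\top\to I$ in probability.

Every row of $\Pi Y$, and thus the range of $Q$, lies in the image $\mathcal L$ of the injective linear map
$$
(u,u_1,\dots,u_S)\mapsto\big(\kappa_s(u,u_s)O_s^\top,\ \kappa_s'(u,u_s)(I-O_s^\top O_s)\big)_{s\le S},
$$
where $u\in\mathbb R^k$ and $u_s\in\mathbb R^{k_s}$ are row vectors. Hence $\dim\mathcal L=k_+$.

Suppose that $WW^\top$ does not converge to $I$ in probability. By (C.1) and (C.3), we can choose a subsequence of outcomes and maximizers along which $Y$ is bounded, $\|I-WW^\top\|\ge c$ and $\liminf\varphi\ge k_+-q_+/2$. Pass to a further subsequence on which $Q$, $\Xi_2$, $O_s$, $\kappa_s/\kappa_1$ and the subspace $\mathcal L$ converge. Use the same symbols for the limits. By continuity, $\varphi\ge k_+-q_+/2$ in the limit.

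Because $\kappa_s'/\kappa_1\to0$, the limit $\mathcal L$ contains
$$
\mathcal L_1=\Big\{\big((\kappa_s/\kappa_1)(u,u_s)O_s^\top,\ 0\big)_{s\le S}\Big\}.
$$
Embed the rows of each $O_s$ in $\mathbb R^{k_+}$, using the $k$ common coordinates and the $k_s$ coordinates of study $s$. The dimension of $\mathcal L_1$ is the rank of the Gram matrix of all these rows. That matrix is the direct sum of an identity of size $\sum_sq_s$ and
$$
I_S\otimes(I-WW^\top)+\mathbf 1\mathbf 1^\top\otimes WW^\top .
$$
The latter is similar to the direct sum of $I+(S-1)WW^\top$ and $S-1$ copies of $I-WW^\top$. Therefore
$$
\dim\mathcal L_1=q_++(S-1)\operatorname{rank}(I-WW^\top)\ge q_++1 .
$$
The matrix $\Xi_2$ vanishes on $\mathcal L_1$, so $\operatorname{rank}P_2\le k_+-q_+-1$. Since $\operatorname{rank}Q\le k_+$, (C.4) gives $\varphi\le k_+-(q_++1)/2$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 2

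**Step 1: every maximizer has a type.** This step uses only (C1)–(C4). Rotate $A$ and each $B_s$ to have orthogonal columns. This does not change $L$. By Lemma 2(a), the rows of $\Lambda_s$ have norm at most $M/2+o_P(1)$, and the rotated point is interior to $\Theta$.

Let $b$ be a column of $\Lambda_s$. Since $A^\top B_s=\tilde O(\delta)$, we have $\Lambda_s\Lambda_s^\top b=\|b\|^2b+\tilde O(\delta)$. Hence
$$
(\Lambda_{s0}\Lambda_{s0}^\top-\|b\|^2I)\,b=\tilde O(\delta).
$$

- If $\|b\|\le1$, then $(I-\Pi_s)b=\tilde O(\delta)$ and $\|\Pi_sb\|^2\le\|N_s\|^2=\tilde O(\delta)$. Call $b$ *weak*.
- If $\|b\|>1$, then $\|b\|^2$ is within $\tilde O(\delta)$ of a nonzero eigenvalue of $\Lambda_{s0}\Lambda_{s0}^\top$. By (C4), after a sign change, $b$ is within $\tilde O(\delta)$ of a column of $\Lambda_{s0}$. Call $b$ *strong*.

Since $\Lambda_s\Lambda_s^\top=\Lambda_{s0}\Lambda_{s0}^\top+\tilde O(\delta)$, each true column of study $s$ is matched exactly once. A strong column of $A$ matches a true column of every study, so by (C2) it matches a column of $A_0$. The matched columns define $J$. The maximizer has type $J$, and $\#J\ge q_-$.

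**Step 2: the value of a type.** Under (C5), $\bar t=O(1)$ and $\delta=\tilde O(n^{-1/2})$. By Step 1, $O_s$ is within $\tilde O(\delta)$ of the matrix that selects the strong columns. Up to $\tilde O(\delta^{1/2})$, the columns of $U_s$ are therefore $\kappa_s\Pi_sb$ for strong $b$. To the same order, the columns of $R_s$ are $\kappa'_sb$ for weak $b$, and zero otherwise.

The quantity $\|R_sR_s^\top\|^2$ is at least the sum of the fourth powers of the column lengths. We may thus bound $\sum_s\Psi_s$ column by column.

For a strong column, the component in the range of $\Pi$ contributes at most (B.5). The remaining component contributes at most $\frac12\sum_s\|(I-\Pi)G_sE_s\|^2=O_P(1/p)$.

A weak column of $B_s$ contributes at most
$$
\sup_w\{\tfrac12w^\top(G_s-T_s)w-\tfrac14\|w\|^4\}=\tfrac14\{\lambda_{\max}(G_s-T_s)\}_+^2 .
$$
A weak column of $A$ satisfies the same bound with $G_0-T_0$, since $\sum_s\omega_s^2=1$.

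By Lemma 3, $\sum_s\Psi_s\le\mathcal V(\#J)+o_P(1)$. Lemma 4 then gives $\mathcal V(\#J)\ge\max_j\mathcal V(j)-o_P(1)$. The theorem follows because $\mathcal V$ has slope $\Delta/4$. ∎

## Appendix E. Proof of Theorem 3

Here $\delta\asymp1/a$, $\eta\asymp a^{-1/2}$ and $\bar t\asymp\sqrt{n/p}/a\to\infty$. The error in (B.3) can exceed the difference between types, so we use exact stationarity conditions. Rotate a maximizer as in Step 1 of Appendix D, and let $J$ be its type.

**Step 1: every weak column is zero.** Suppose that $b\ne0$ is a weak column of $A$, and put $w=b/\|b\|$. Replace $b$ by $\sqrt\gamma\,b$ and differentiate at $\gamma=1$. Since the columns of $A$ are orthogonal,
$$
A(\lambda_sI+A^\top A)^{-1}A^\top=\sum_{b'}\frac{b'b'^\top}{\lambda_s+\|b'\|^2},
$$
where the sum runs over those columns. By (B.1), the derivative of $\Gamma_s$ is at least $c\|B_s^\top b\|^2/p$. Stationarity gives
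$$
\sum_sn_s\,w^\top(\nabla_\Sigma\bar F_s)w\ \ge\ \frac cp\sum_sn_s\|B_s^\top w\|^2\ \ge\ 0. \tag{E.1}
$$
By (B.2), $\nabla_\Sigma\bar F_s=\tilde O(\delta)$, so $B_s^\top w=\tilde O(\delta^{1/2})$. Also $w$ is orthogonal to the other columns of $A$. It is thus nearly orthogonal to all strong columns, and $(I-\Pi_s)w=\tilde O(\delta^{1/2})$.

Now $\Pi_sH_s\Pi_s\succeq l_s\Pi_s$ and $D_s\succeq(c/a)I$. Lemma 2(c) gives $l_s=O_P\{1/(a\sqrt p)\}$. Using (B.2) again,
$$
2\lambda_{s0}^2\,w^\top(\nabla_\Sigma\bar F_s)w\le O_P(\sqrt{p/n})-c/a+|l_s|+\tilde O(a^{-3/2})=-\{c-o_P(1)\}/a .
$$
This contradicts (E.1). For a weak column of $B_s$, the same argument applies with only study $s$, and with the roles of $A$ and $B_s$ exchanged.

It remains to prove that $\#J=q_-$.

**Step 2: an additional shared column forces a coincidence.** Suppose that $\#J>q_-$. Then $A$ has a strong column $\alpha$, close to a column $\alpha_0$ of $A_0$, and every $B_s$ has a zero column. Move $\alpha$ from $A$ into these zero columns, and call the new point $\theta'$. No $\Sigma_s$ changes.

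In the numerator of (2.1), the first determinant is divided by $1+\|\alpha\|^2/\lambda_s$. The second is multiplied by
$$
1+\{\|\alpha\|^2-\alpha^\top B_s(\lambda_sI+B_s^\top B_s)^{-1}B_s^\top\alpha\}/\lambda_s .
$$
Maximality therefore forces $B_s^\top\alpha=0$ for every $s$, and $\theta'$ is also a maximizer.

At $\theta'$, the column $\alpha$ is orthogonal to all other columns of each study, so the gradient of $\Gamma_s$ in that column vanishes. Each study's copy of $\alpha$ can now vary separately. Stationarity gives $(\nabla_\Sigma\bar F_s)\alpha=0$ for each $s$. By the envelope formula,
$$
\nabla_\Sigma\bar F_s=\tfrac12\Sigma_s^{-1}(\tilde\Sigma_s-\Sigma_s)\Sigma_s^{-1},\qquad \tilde\Sigma_s(\theta)=\frac1{n_s}\sum_i(\mu_{si}-\beta z_{si})(\mu_{si}-\beta z_{si})^\top .
$$
Since $\alpha$ is an eigenvector of each $\Sigma_s$, it is a common eigenvector of $\tilde\Sigma_1(\theta')$ and $\tilde\Sigma_2(\theta')$. We show that this has probability tending to zero. There are finitely many choices of $\alpha_0$ and of the type $J'$ of $\theta'$, so we fix both.

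**Step 3: $\theta'$ is close to a deterministic point.** Delete the zero columns. Let $\theta^\circ$ be the true parameter rewritten with $A^\circ=A_{J'}$ and $B_s^\circ=(A_{J'^c},B_{s0})$. Consider the affine space on which $A^{\circ\top}A$ and all $B_s^{\circ\top}B_s$ are symmetric. Let $\mathcal B$ be the ball of radius $p^C\delta$ about $\theta^\circ$ in this space.

Rotate each loading matrix of $\theta'$ to be as close as possible to its counterpart in $\theta^\circ$. For suitable $C$, this places $\theta'$ in $\mathcal B$ with probability tending to one. It changes neither $L$ nor $\tilde\Sigma_s$.

On $\mathcal B$, the Hessian of $L/n$ is within $\tilde O(\eta)$ of the Hessian of $\sum_s(n_s/n)(EF^\circ_s-\Gamma_s)$ at $\theta^\circ$. Denote directional derivatives at $\theta^\circ$ by dots. By (B.1), the negative of the latter Hessian, as a quadratic form, is at least
$$
p^{-C}\Big\{\|\dot\beta\|^2+\sum_s\|\dot\Sigma_s\|^2+\sum_s\|\dot A^\top B_s^\circ+A^{\circ\top}\dot B_s\|^2\Big\}.
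$$
We check that this controls the whole direction, up to a power of $p$. The blocks $\Pi_s\dot\Sigma_s\Pi_s$ and $\Pi_s\dot\Sigma_sE_s$ control $\dot\lambda_s$ and $\Pi_s\dot\Lambda_s$. For true columns $b_i,b_j$ of study $s$, put $m_{ij}=b_i^\top\dot b_j$. Then
$$
b_i^\top(\dot\Sigma_s-\dot\lambda_sI)b_j=\|b_j\|^2m_{ij}+\|b_i\|^2m_{ji}.
$$
If the two columns belong to the same loading matrix, then $m_{ij}=m_{ji}$. Otherwise $m_{ij}+m_{ji}$ is an entry of $\dot A^\top B_s^\circ+A^{\circ\top}\dot B_s$, and (C4) lets us solve for both terms.

Thus $L/n$ is strongly concave on $\mathcal B$, with modulus $p^{-C}$. Let $\theta^*$ be a deterministic maximizer of $EL$ on $\mathcal B$. The first-order inequalities for $\theta'$ and $\theta^*$ give
$$
p^{-C}\|\theta'-\theta^*\|^2\le n^{-1}\langle\nabla L(\theta^*)-E\nabla L(\theta^*),\ \theta'-\theta^*\rangle .
$$
By Chebyshev's inequality, $\theta'-\theta^*=\tilde O(n^{-1/2})$.

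**Step 4: the coincidence is unlikely.** The matrix $\tilde\Sigma_s(\theta)$ is the sample second moment of $y_{si}-\beta z_{si}$, plus $2\Sigma_s\{\nabla_\Sigma(\bar F_s-\bar F_s^\circ)\}\Sigma_s$. At $\theta'$, the first term equals $\hat\Sigma_s$ plus a deterministic matrix of size $\tilde O(\delta^2)$, up to $\tilde O(\delta n^{-1/2})$. By Lemma 1, the second term has size and Lipschitz constant $\tilde O(\eta)$. At $\theta^*$ it differs from its mean by $\tilde O(\eta n^{-1/2})$. Therefore
$$
\tilde\Sigma_s(\theta')=\Sigma_s^*+(\hat\Sigma_s-\Sigma_{s0})+\tilde O(\eta n^{-1/2}),
$$
where $\Sigma^*_s=\Sigma_{s0}+\tilde O(\eta)$ is deterministic.

By (C4), $u_0=\alpha_0/\|\alpha_0\|$ belongs to an isolated eigenvalue of $\Sigma_{s0}$. Expand the corresponding eigenvector to first order around $\Sigma_s^*$. Replacing $\Sigma_s^*$ by $\Sigma_{s0}$ in the linear term costs $\tilde O(\eta n^{-1/2})$. For a fixed unit vector $w$ in the range of $\Pi$, we obtain
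$$
\frac{w^\top\alpha}{\|\alpha\|}=b_s^*+\frac{w^\top(\hat\Sigma_s-\Sigma_{s0})u_0}{\|\alpha_0\|^2}+\tilde O(\eta n^{-1/2}),\qquad s=1,2,
$$
with deterministic numbers $b_s^*$. Under the GOE coupling, the two middle terms are independent normal variables with standard deviations of order $(np)^{-1/2}$.

Subtract the two equations and multiply by $\sqrt{np}$. A normal variable with variance bounded away from zero must then lie within $o_P(1)$ of a deterministic number. The probability of this tends to zero. Hence $\#J=q_-$, and Step 1 gives the stated ranks. ∎
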